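# One predictor takes all

Claude

*Autonomous unpublished manuscript*

### The null distribution of tree-based variable importance after jittering

**Abstract.** Jittering is meant to give categorical and continuous predictors equal treatment in tree-based importance scores. We show that in shallow trees fit to pure noise it does so only on average: CART locks onto the predictor chosen at the root and gives it all of the importance. For Gaussian responses we determine the limit law of the depth at which this lock-in ends. We also derive the null distribution of importance under per-tree jittering, which equalizes expected scores but ranks predictors differently according to their type.

## 1. Introduction

Mean decrease impurity (MDI) favors predictors that offer many candidate splits. Li and Melikechi (2026) proved a strong form of this bias for classification and regression trees (CART). Suppose the response is pure noise, the depth is bounded, and only nodes holding a fixed fraction of the sample are split. Then continuous predictors receive all of the normalized MDI in the limit. Their remedy, *jittering*, perturbs each categorical predictor by continuous noise. It is motivated by their observation that exchangeable continuous predictors have equal expected importance under the null.

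An analyst, however, sees one importance vector and not its expectation. Equal expectations are compatible with scores that are nearly equal in every sample, and also with scores that single out a different predictor in every sample. In this paper we ask which of these jittering produces.

It produces the second, in the most extreme form possible. With probability tending to one, every split of the tree uses the same predictor, and each of the $d$ predictors is equally likely to be that one. The lock-in persists at growing depths. For a Gaussian response, the number $\tau_n$ of splits before CART first changes predictor satisfies

$$
\mathbb P\left(\log\tau_n\ge\gamma\sqrt{\log\log n}\right)\longrightarrow e^{-(d-1)\gamma^2/4},\qquad\gamma\ge0 .
$$

The cause is that a greedy split creates spurious evidence for another split beside it. At the root, standardized partial sums of the response exceed a high level $y$ at rate $y\phi(y)$ per unit of logarithmic scale, where $\phi$ is the standard normal density. CART cuts at an extremum of these sums. Seen from the cut, they behave like a three-dimensional Bessel process, for which the rate is $y^3\phi(y)$. The predictor just used therefore gains an advantage of order $y^2\approx2\log\log n$, and each further split partly renews it.

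**Related work.** Splits on noise tend to fall near the ends of a node (Breiman et al., 1984; Ishwaran, 2015). The closest analyses are those of Cattaneo, Klusowski and Tian (2022) and Cattaneo, Klusowski and Yu (2026). They use Darling–Erdős theory to locate the root split and deduce lower bounds on estimation error, including for deeper trees. We follow their approach at the root. Our contribution is to determine how later splits depend on earlier ones, which to our knowledge has not been done.

Li et al. (2019) bound the expected MDI of noise features, and Durst, Fröhlich and Behr (2026) compare expected null MDI across correlated features for stumps with response-independent thresholds. Soonaye, Pinot and Scornet (2026) study population forests in which noise splits are modeled as independent end cuts.

Two further ideas are borrowed. The Bessel description of a Brownian path near its maximum is classical (Denisov, 1984; Imhof, 1984). The Markov chain that arises below resembles the model of Bak and Sneppen (1993), and we analyze it by gradually raising a threshold, a standard device for that model (Maslov, 1996; Hénard, 2026).

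**Organization.** Section 2 states the results for a single tree, Section 3 treats ensembles, and Section 4 discusses scope. All proofs are in the supplementary material.

## 2. Theory

**2.1. Setup and notation.** We observe $n$ i.i.d. copies of $(X,Z,Y)$. The predictors $X_1,\dots,X_p$ have continuous distributions, and $Z_1,\dots,Z_q$ take finitely many integer values. The dimension $d=p+q\ge2$ is fixed. Jittering replaces $Z_k$ by $\widetilde Z_k=Z_k+U_k$, where the $U_k$ are independent $\mathrm{Unif}(-\delta,\delta)$ variables and $\delta>0$. Write $V=(X,\widetilde Z)\in\mathbb R^d$ and $[n]=\{1,\dots,n\}$. We assume the following throughout.

- **(A1)** $Y$ is independent of $(X,Z)$, $\operatorname{Var}(Y)>0$, and $\mathbb Ee^{\alpha|Y|}<\infty$ for some $\alpha>0$.
- **(A2)** There is $C_0<\infty$ such that $\mathbb P(X_j\in A,X_{j'}\in A')\le C_0\,\mathbb P(X_j\in A)\,\mathbb P(X_{j'}\in A')$ for all $j\ne j'$ and all Borel sets $A,A'$.

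Condition (A1) is the joint null model with light tails, and it allows binary responses. Condition (A2) says that pairs of continuous predictors have bounded copula densities. Dependence involving categorical predictors is unrestricted, so both covariate designs simulated by Li and Melikechi (2026) satisfy (A2).

For a node $t\subseteq[n]$, let $n_t$, $\bar y_t$ and $\mathcal I(t)$ be its size, mean response and response variance. Splitting $t$ into $A$ and $t\setminus A$ decreases impurity by

$$
\Delta\mathcal I(t,A)=\mathcal I(t)-\frac{|A|}{n_t}\mathcal I(A)-\frac{|t\setminus A|}{n_t}\mathcal I(t\setminus A).
$$

CART maximizes this quantity over threshold splits along $V_1,\dots,V_d$, breaking ties arbitrarily. Fix $c\in(0,1)$ and a depth limit $D_n\ge1$. A node is split if it has depth less than $D_n$, positive impurity, and $n_t\ge cn$. For bounded $D_n$, this is the regime of Li and Melikechi (2026, Theorem 2.2).

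The MDI $\Phi_n(V_j)$ is the sum of $(n_t/n)\Delta\mathcal I$ over splits along $V_j$. Let $\Psi_n$ be the vector of MDI scores divided by their sum. Let $\mathcal A_{n,j}$ be the event that the root splits and every split in the tree is along $V_j$.

**2.2. The null distribution of MDI.** Our first result covers all bounded depths, as well as depths that grow slowly.

**Theorem 2.1 (One predictor takes all).** *If $\log D_n=o(\sqrt{\log\log n})$, then*

$$
\lim_{n\to\infty}\mathbb P(\mathcal A_{n,j})=\frac1d\qquad\text{for every }j\in[d].
$$

*Consequently, $\Psi_n$ converges in distribution to a uniformly chosen standard basis vector of $\mathbb R^d$.*

In particular, every expected normalized importance tends to $1/d$. Jittering therefore does remove the mixed data bias in expectation, and it does so without exchangeability. On the other hand, the variance of each score tends to $(d-1)/d^2$. This is the largest variance possible for a variable in $[0,1]$ with mean $1/d$.

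**2.3. The lock-in depth.** Consider CART with no limit on depth or node size, and follow the larger child at each split. Let $J_n$ be the index of the root predictor. Let $\tau_n$ be the number of consecutive splits along $V_{J_n}$ on this path, starting with the root.

**Theorem 2.2 (Limit law of the lock-in depth).** *Suppose $\log D_n/\sqrt{\log\log n}\to\gamma\in[0,\infty)$. Then, for every $j\in[d]$,*

$$
\liminf_{n\to\infty}\mathbb P(\mathcal A_{n,j})\ge\frac1d\,e^{-(d-1)\gamma^2/4}.
$$

*If $Y$ is Gaussian, then both $\mathbb P(\mathcal A_{n,j})$ and $\mathbb P(J_n=j,\ \tau_n\ge D_n)$ converge to the right-hand side. In that case,*

$$
\frac{(d-1)(\log\tau_n)^2}{4\log\log n}\overset{d}{\longrightarrow}\mathrm{Exp}(1),
$$

*and the left-hand side is asymptotically independent of $J_n$.*

Theorem 2.1 is the case $\gamma=0$, and the Gaussian statement shows that its depth condition cannot be weakened.

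The square root comes from a branching structure. A split that removes $k$ observations creates new competitive splits at scales below $k$ and leaves larger scales almost unchanged. If it creates about $x$ of them, then about $x^r/(r!)^2$ splits appear in generation $r$. The total is $e^{(2+o(1))\sqrt x}$, and here $x$ is of order $\log\log n$.

## 3. One-time and per-tree jittering

Li and Melikechi (2026) consider two ways to jitter an ensemble. *One-time jittering* uses the same perturbation for all trees, whereas *per-tree jittering* draws an independent perturbation for each. Let $\mathcal T$ consist of a fixed number of trees, each fit to the full sample as in Section 2.1. Let $\overline\Psi_n$ be the average of their normalized importance vectors.

**Theorem 3.1 (Null distribution for jittered ensembles).** *Let $p,q\ge1$ and $\log D_n=o(\sqrt{\log\log n})$.*

1. *Under one-time jittering, $\overline\Psi_n$ has the limit in Theorem 2.1.*
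2. *Let $J\sim\mathrm{Unif}([p])$ and $\beta\sim\mathrm{Beta}(p/q,1)$ be independent. Define a probability vector $\pi$ by*
$$
\pi(X_J)=\beta,\qquad\pi(X_j)=0\quad(j\ne J),\qquad\pi(Z_k)=\frac{1-\beta}{q}\quad(k\in[q]).
$$
*Under per-tree jittering, $|\mathcal T|\,\overline\Psi_n$ converges in distribution to a vector that is $\mathrm{Multinomial}(|\mathcal T|,\pi)$ conditionally on $\pi$.*

*If $Y$ is Gaussian, the same limits hold when raw MDI is averaged over trees and then normalized.*

Every coordinate of $\pi$ has mean $1/d$, but the rankings depend on type. Letting $|\mathcal T|\to\infty$ after $n\to\infty$ gives the importance vector $\pi$. In it, all but one of the continuous predictors rank below every categorical predictor. The remaining continuous predictor ranks first with probability

$$
\mathbb P\left(\beta>\frac1{q+1}\right)=1-(q+1)^{-p/q}.
$$

For $p=q=25$, this is $25/26$, compared with $1/2$ under one-time jittering.

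## 4. Discussion

In the trees studied here, jittering gives every predictor the same chance of receiving all of the importance. A dominant normalized score is therefore not in itself evidence of signal. Theorems 2.1 and 2.2 allow $q=0$, so lock-in is a property of CART that jittered predictors inherit.

The upper bound on the lock-in depth is proved only for Gaussian responses. Condition (A2) excludes some designs, including correlated Gaussian pairs of continuous predictors. We do not treat bootstrap resampling or feature subsampling, so our results do not conflict with the random forest experiments of Li and Melikechi (2026). Finally, the limits are governed by $\log\log n$, and we make no claim about their numerical accuracy at moderate sample sizes.

---

# Supplementary material

## S1. Preliminaries

**S1.1. Additional setup and notation.** We may assume $\mathbb EY=0$ and $\operatorname{Var}(Y)=1$. Let $S_A$ be the sum of the responses in $A$. CART maximizes the *score*

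$$
G_t(A)=\sqrt{n_t\,\Delta\mathcal I(t,A)}=\frac{\bigl|S_A-|A|\bar y_t\bigr|}{\sqrt{|A|(1-|A|/n_t)}},\tag{S1}
$$

and the chosen split contributes $G_t(A)^2/n$ to MDI.

Condition (A2) extends to every pair that includes a jittered predictor. Indeed, if the jitter $U$ is independent of $(V',Z_k)$, then

$$
\mathbb P(V'\in A,\,Z_k+U\in A')\le\mathbb P(V'\in A)\sum_z\mathbb P(z+U\in A')\le\frac{\mathbb P(V'\in A)\,\mathbb P(Z_k+U\in A')}{\min_z\mathbb P(Z_k=z)},\tag{S2}
$$

where $z$ ranges over levels of positive probability.

Set $L=\log n$, $\ell=\log L$, $\lambda=\sqrt{2\ell}$, and

$$
K=\lceil e^{\ell^{2/3}}\rceil,\quad\varepsilon=e^{-\ell^2},\quad g=\lceil\ell^3\rceil,\quad b=\lceil\sqrt L\rceil,\quad M=\lfloor L/b\rfloor-2,\quad m=e^{Mb}.
$$

We use the following relations without comment:

$$
K=L^{o(1)},\qquad L=\varepsilon^{-o(1)},\qquad\varepsilon^{-1}=e^{o(g)},\qquad gK=o(b),\qquad e^{-3b}\le m/n\le e^{-2b}.
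$$

Inequalities are asserted for large $n$, and $C$ denotes a constant. An event is *negligible* if its probability is $O(L^{-\eta})$ for a fixed $\eta>0$. A union of $O(K)$ such events, with a common bound, is negligible.

For $\kappa\in\{1,3\}$, let $B$ be standard Brownian motion in $\mathbb R^\kappa$, and put $\rho(u)=e^{-u/2}|B(e^u)|$. This is the norm of a stationary Ornstein–Uhlenbeck process, whose $\beta$-mixing coefficient at lag $u$ is at most $Ce^{-u/2}$. Gaussian concentration gives

$$
\mathbb P\Bigl(\sup_{[u,u+1]}\rho>y\Bigr)\le e^{-(y-C)^2/2}\qquad(y\ge C).\tag{S3}
$$

For $y=a\lambda+O(1)$ with $a>0$ fixed, the bound is $L^{-a^2+o(1)}$. A union bound shows that, outside a negligible event,

$$
|B(x)-B(x')|\le L\sqrt{1+|x-x'|}\qquad(x,x'\in[0,n]).\tag{S4}
$$

**S1.2. Classical results.** We use four published results.

- **(F1)** (Komlós, Major and Tusnády, 1976.) Partial sums $S(k)$ of i.i.d. copies of $Y$ can be coupled with a Brownian motion $W$ so that $\max_{k\le n}|S(k)-W(k)|=O_p(\log n)$.

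- **(F2)** (Darling and Erdős, 1956; Horváth, 1993; see also Csörgő and Horváth, 1997.) If $\Lambda=\max_{k\le N}|S(k)|/\sqrt k$, then $(\log N)\Lambda\phi(\Lambda)\overset d\to\mathrm{Exp}(1)$ as $N\to\infty$. If $\Lambda=\sup_{[0,T]}\rho$, then $\Lambda^2/2-\log T-\frac\kappa2\log\log T+\log\Gamma(\kappa/2)$ converges to the standard Gumbel law as $T\to\infty$. For $\kappa\in\{1,3\}$, this says $T\Lambda^\kappa\phi(\Lambda)\overset d\to\mathrm{Exp}(1)$.

- **(F3)** (Denisov, 1984; Imhof, 1984.) The maximizer $\vartheta$ of a Brownian motion $W$ on an interval has the arcsine law. Given $\vartheta$, the paths $W(\vartheta)-W(\vartheta\pm\cdot)$ are independent Brownian meanders. The meander on $[0,1]$ has the square-integrable density $\sqrt{\pi/2}/R(1)$ with respect to the three-dimensional Bessel process $R$. Given also the maximum and the endpoint values of $W$, the two paths are distributed as norms of independent three-dimensional Brownian bridges started at zero.

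- **(F4)** (Chernozhukov, Chetverikov and Kato, 2014.) If $\xi$ is the almost surely finite supremum of a separable centered Gaussian process with unit variance, then $\mathbb P(|\xi-x|\le\eta)\le4\eta(\mathbb E\xi+1)$ for all $x$ and all $\eta>0$.

Let $F_\kappa$ be the distribution function of the maximum of $\rho$ over an interval of length $b-2g$. Writing a norm as a supremum over unit vectors, we see that (F4) applies to $F_\kappa$. In particular, $F_\kappa$ is continuous. Uniformly over $y>0$ with $|y^2-2\ell|\le2\log\ell$,

$$
-\log F_\kappa(y)\sim b\,y^\kappa\phi(y).\tag{S5}
$$

To see this, take any sequence of such $y$, and let $T=1/(y^\kappa\phi(y))=L^{1+o(1)}$. Divide $[0,T]$ into intervals of length $b$, and trim $g$ from both ends of each. By (S3), with probability tending to one, $\rho\le y$ on the trimmed parts and on the last incomplete interval. Mixing and (F2) now give $F_\kappa(y)^{\lfloor T/b\rfloor}\to e^{-1}$, which proves (S5).

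**S1.3. The competing predictors.** A *prefix* of $V_j$ is the set of $k\le n/2$ observations with the smallest values of $V_j$, or with the largest. Let $H_j$ be the union of the two prefixes of size $\lfloor2m\rfloor$.

Separately for each $j$, replace the responses in $\bigcup_{j'\ne j}H_{j'}$ by fresh independent copies of $Y$. Let $\Lambda_j$ be the resulting maximum of $|S_P|/\sqrt{|P|}$ over prefixes $P$ of $V_j$ with $|P|\le m$.

Given the predictors, the $\Lambda_j$ use disjoint sets of independent variables. Hence they are i.i.d., and $(\Lambda_{j'})_{j'\ne j}$ is independent of the responses in $H_j$, listed in the order of $V_j$. Applying (F2) at both ends gives

$$
2L\Lambda_j\phi(\Lambda_j)\overset d\longrightarrow\mathrm{Exp}(1),\qquad\Lambda_j^2=2\ell+\log\ell+O_p(1).\tag{S6}
$$

**Lemma S1.1 (End cuts barely change the competition).** *With probability tending to one, the following hold for every $j$ and every node $t$ obtained by deleting at most $me^{-b}$ observations from each end of $V_j$.*

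1. *For $j'\ne j$, the largest score along $V_{j'}$ is within $e^{-b/3}$ of $\Lambda_{j'}$.*
2. *$G_t(P\cap t)\le\lambda$ for every prefix $P$ of $V_j$ with $|P|\ge m$.*
3. *$|\bar y_t|\le2L^2/\sqrt n$.*

*Proof.* Each assertion below holds with probability tending to one.

By a binomial bound, every prefix of size $k$ lies in a tail of its predictor having probability at most $L^2k/n$. By (A2) and (S2), the expected number of observations in such a tail of $V_{j'}$ and in the corresponding tails for $H_j$ is at most $CL^4e^{-2b}k$. Markov's inequality over dyadic $k$ gives

$$
|P\cap H_j|\le e^{-b}|P|\qquad\text{for all prefixes }P\text{ of }V_{j'},\ j'\ne j.\tag{S7}
$$

There are $n^{O(1)}$ sets formed from a bounded number of prefixes by Boolean operations. Conditionally on the predictors, Bernstein's inequality gives

$$
|S_A|\le L^2\sqrt{|A|}\tag{S8}
$$

for all of them, and likewise for the fresh copies. This proves (3).

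Consider the root. If $|P|\le m$, then (S7) and (S8) show that its score is within $CL^2e^{-b/2}$ of the corresponding term in the definition of $\Lambda_j$. If $|P|\ge m$, apply (F1). The standardized Brownian bridge, as a function of $\log(k/(n-k))$, has absolute value distributed as $\rho$ with $\kappa=1$. The range $m\le k\le n-m$ has length at most $6b$ on this scale. By (S3), all these scores are at most $0.9\lambda$, whereas $\Lambda_j>\lambda$ by (S6).

Now pass to $t$. Each prefix in (1) or (2) loses at most a fraction $e^{-b}$ of its observations. By (S8), its sum changes by at most $L^2e^{-b/2}\sqrt{|P|}$, and the node mean changes by at most $CL^2e^{-b/2}/\sqrt n$. The denominator in (S1) changes by a factor $1+O(e^{-b})$. Each score therefore changes by at most $CL^2e^{-b/2}$, which proves (1) and (2). ∎

## S2. Proofs for a single tree

We first describe a Brownian path near its high standardized peaks. We then analyze a Markov chain of peak heights and show that CART follows it.

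**S2.1. The path near a peak.** From now on, $i\in[M]$ indexes *sites*. Site $i$ is the range of scales $I_i=[e^{(i-1)b},e^{ib}]$, and its *core* is $[e^{(i-1)b+g},e^{ib-g}]$.

**Lemma S2.1 (Renewal at a peak).** *Let $\omega=B$ if $\kappa=1$, and $\omega=|B|$ if $\kappa=3$. Using additional independent randomness, one can construct heights $\xi_1,\dots,\xi_M\sim F_\kappa$ and two-sided three-dimensional Brownian motions $B_1,\dots,B_M$, all mutually independent, with the following properties outside a negligible event.*

*For every $i$, $|\omega(s)|\le(\xi_i\vee\lambda)\sqrt s$ on $I_i$. If $\xi_i>\lambda$, then $\xi_i\le\ell$, and $|\omega(\theta)|=\xi_i\sqrt\theta$ at a point $\theta=\theta_i$ of the core. With $\sigma=\operatorname{sign}\omega(\theta)$:*

- *(a) $|\omega(s)|\le(\xi_i-e^{-g/3})\sqrt s$ if $s\in I_i$ and $|s-\theta|\ge\theta e^{-g/2}$.*
- *(b) $\sigma\omega(s)>0$ if $|s-\theta|\le\theta e^{-g/2}$. If also $|s-\theta|\ge1$, then $\sigma\{\omega(\theta)-\omega(s)\}\ge\varepsilon^2\sqrt{|s-\theta|}$.*
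- *(c) $\sigma\{\omega(\theta)-\omega(\theta+s)\}=|B_i(s)|$ if $|s|\le2\theta e^{-g}$.*
- *(d) $|\omega(\theta+s)-\omega(\theta)|\le\lambda\sqrt s$ if $\theta e^{-g}\le s\le\theta e^b$.*

*Proof.* Write $R=|\omega|$, so that $\rho(u)=e^{-u/2}R(e^u)$.

*Comparison with Brownian motion.* Divide $[0,Mb]$ into *windows* of length $1/g$. Divide each window into equal *cells* with length within a factor of two of $e^{-3g/5}$. We use the same names for their images under $u\mapsto e^u$. A window is *active* if $\rho\in[\lambda-2,\ell]$ at its left endpoint. By (S3), the expected number of active windows is at most $L^{o(1)}$.

Outside a negligible event, (S4) holds, $\rho\le\ell$ throughout, and $\rho$ oscillates by at most one on each window. Thus $\rho<\lambda-1$ on inactive windows. We may also assume $\rho\le\lambda$ outside the cores, since their complement has logarithmic length $2gM=L^{1/2+o(1)}$.

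Away from zero, $\rho$ has unit diffusion coefficient and drift $(\kappa-1)/(2\rho)-\rho/2$. On an active window, stop it when it has moved by one. The drift is then bounded by $\ell$, so the Girsanov density has second moment at most $e^{\ell^2/g}\le C$. By Cauchy–Schwarz, any event $\mathcal E$ concerning the increments on that window satisfies

$$
\mathbb P(\mathcal E\mid\text{past})\le C\,\mathbb W(\mathcal E)^{1/2}+Ce^{-g/4},\tag{S9}
$$

where $\mathbb W$ is Wiener measure. The second term accounts for the stopping.

Put $\psi(v)=\sqrt v/\log^2(e/v)$. We claim that, outside a negligible event, every active window and the maximizer $\vartheta$ of $\rho$ on it satisfy the following.

- **(W1)** $\rho(\vartheta)-\rho(u)\ge\varepsilon\psi(|u-\vartheta|)$ throughout the window.
- **(W2)** $\vartheta$ is at least $\varepsilon$ from the window endpoints and at least $e^{-4g/5}$ from all cell endpoints.
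- **(W3)** $\rho(\vartheta)$ differs by at least $\varepsilon$ from the maximum on every earlier window.
- **(W4)** $\rho(\vartheta)-\rho(\vartheta+v)\le0.1\lambda\sqrt v$ whenever $v\ge e^{-2g}$ and $\vartheta+v$ is in the window.
- **(W5)** If $\log x$ is the right endpoint, then $|B(x+s)-B(x)|\le0.8\lambda\sqrt{s\vee xe^{-2g}}$ for $0\le s\le xe^b$.

For (W1), a three-dimensional Bessel process falls below $y\sqrt v$ after time $v$ with probability at most $Cy$. Summing over $v=e^{-k}$ shows that it falls below $\varepsilon\psi$ somewhere on $(0,1]$ with probability at most $C\varepsilon\sum_kk^{-2}$. By (F3), the Wiener probability that (W1) fails is at most $C\sqrt\varepsilon$.

For (W2), the arcsine law gives the bound $C\sqrt{g\varepsilon}+C\sqrt{g/\varepsilon}\,e^{-g/5}$. For (W3), the Brownian maximum on a window has density at most $\sqrt g$, which gives $2\varepsilon\sqrt g$ for each earlier window. After applying (S9), all three bounds remain smaller than every negative power of $L$.

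For (W4), (S3) bounds the Bessel probability by $2gL^{-0.01+o(1)}$. Applying (F3) and (S9) gives $L^{-1/400+o(1)}$. For (W5), independent increments and Gaussian concentration give $(b+2g+1)L^{-0.64+o(1)}$. Multiplying by the expected number of active windows proves the claim.

*Shape of the peak.* Suppose the maximum $\xi$ of $R(s)/\sqrt s$ on a core exceeds $\lambda$, and let $\theta=e^\vartheta$ be its location. We verify (a), (b) and (d) with $\xi$ in place of $\xi_i$. The window containing $\vartheta$ is active, and $\omega$ has constant sign on it.

Property (a) follows from (W1) in this window, because $\varepsilon\psi(e^{-g/2}/2)\ge e^{-g/3}$. In other windows it follows from (W3) or from inactivity.

If $0<|s-\theta|\le\theta e^{-g/2}$, then $s$ lies in the same window by (W2). With $v=|\log(s/\theta)|$, (W1) gives

$$
R(\theta)-R(s)\ge\sqrt s\,\varepsilon\psi(v)-\ell\,|\sqrt s-\sqrt\theta|\ge\sqrt\theta\,\{\varepsilon\psi(v)/2-\ell v\}\ge\sqrt\theta\,\varepsilon\psi(v)/4.\tag{S10}
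$$

When $|s-\theta|\ge1$, the last expression is at least $\varepsilon\sqrt{|s-\theta|}/(CL^2)$, proving (b). Inequality (S10) also shows that $\theta$ maximizes the unstandardized path $R$ on its cell.

For (d), first suppose $\theta+s$ lies in the window, so that $s/\theta\le2/g$. By (W4),

$$
|\omega(\theta+s)-\omega(\theta)|\le0.1\lambda\sqrt{\theta+s}\,\sqrt{s/\theta}+\frac{\ell s}{2\sqrt\theta}\le0.2\lambda\sqrt s.
$$

For larger $s$, use this bound up to the right endpoint, as (W2) permits, and use (W5) beyond it.

*Independence.* Condition on $R$ at all cell endpoints. Its restrictions to the cells are then independent bridges. Call a cell *good* if $\rho\ge1$ at both endpoints.

Consider a good cell of length $w$ on which $R$ has endpoint values $r,r'$. The bridge of $R$ and the Brownian bridge have the same law conditionally on avoiding zero. Each hits zero with probability at most $2e^{-2rr'/w}\le2\exp(-e^{g/2})$. Thus, at negligible cost in total variation, we may replace the bridges on all good cells by Brownian bridges.

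Let $\mathcal F$ be generated by the endpoint values and by the location and value of the maximum on each good cell. Among these locations in core $i$, let $\hat\theta_i$ maximize $R(s)/\sqrt s$, and let $\hat\xi_i$ be the maximal value. Set $\hat\xi_i=0$ if there are none. Both quantities are $\mathcal F$-measurable. By (S10), outside a negligible event, they are the true location and height whenever the core maximum exceeds $\lambda$, and $\hat\xi_i\le\lambda$ otherwise.

By (F3), given $\mathcal F$, the drops of $R$ on the two sides of each $\hat\theta_i$, within its cell, are norms of independent three-dimensional Brownian bridges. For peaks above $\lambda$, (W2) and (S4) show that, outside a negligible event, each bridge has length $h\ge\hat\theta_ie^{-4g/5}/2$ and terminal norm $z\le2L\sqrt h$. These two conditions are $\mathcal F$-measurable.

Put $w=2\hat\theta_ie^{-g}$. On $[0,w]$, the total variation distance between such a bridge and Brownian motion equals the distance between their Gaussian laws at time $w$. It is at most

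$$
C\left(\frac wh+\frac{z\sqrt w}{h}\right)\le CLe^{-g/10}.
$$

Couple each such bridge with a Brownian motion, conditionally on $\mathcal F$ and independently of the others. Use fresh Brownian motions in all remaining cases. This produces independent $B_1,\dots,B_M$ that are independent of $\mathcal F$ and satisfy (c) outside a negligible event.

Finally, the cores are separated by logarithmic distance $2g$. By mixing, the law of $(\hat\xi_i\vee\lambda)_i$ is within negligible total variation distance of that of $(\xi_i\vee\lambda)_i$, where the $\xi_i$ are i.i.d. $F_\kappa$. Couple these vectors using only $(\hat\xi_i)_i$ and fresh randomness. The resulting $\xi_i$ are independent of the $B_i$. ∎

**S2.2. The refresh chain.** Fix $j\in[d]$, and put $\Lambda^*=\max_{j'\ne j}\Lambda_{j'}$. The *refresh chain* has two rows of $M$ sites, one for each end of $V_j$. The initial heights are i.i.d. $F_1$ and independent of $\Lambda^*$. While the largest height exceeds $\Lambda^*$, the chain selects its site, say $i$, and replaces the heights at sites $1,\dots,i$ of that row by fresh draws from $F_3$. Let $\tau^*$ be the total number of steps.

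The map $\xi\mapsto-\log F_3(\xi)$ turns refreshed heights into $\mathrm{Exp}(1)$ labels and reverses their order. We therefore first study a single row of $i$ independent $\mathrm{Exp}(1)$ labels. At each step, select the smallest label and resample it together with all labels to its left. Let $N(i,h)$ be the number of steps until every label exceeds $h$.

**Lemma S2.2 (Clearing time).** *For all $i\ge1$ and $h>0$,*

$$
1+\mathbb EN(i,h)\le\exp(2\sqrt{ih}+h).
$$

*If $h\to0$ and $ih\to\infty$, then $\log N(i,h)/\sqrt{ih}\overset p\to2$.*

*Proof.* The clearing time is finite by induction on $i$. Indeed, only finitely many steps occur between selections of site $i$, and each such selection clears that site permanently with probability $e^{-h}$.

When all labels first exceed a level $h'$, their excesses over $h'$ are i.i.d. $\mathrm{Exp}(1)$ and independent of the selections so far, by memorylessness. As we raise $h'$, the pairs $(i',h')$ of site and level at which a further step is needed therefore form a Poisson process of unit rate on each site. After such a step, the sites to the right of $i'$ still exceed $h'$. Clearing the others takes an independent copy of $N(i',h')$ steps.

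It follows that $N(i,h)$ is the number of descendants of an individual of type $(i,h)$ in a branching process. The children of type $(i',h')$ form a unit-rate Poisson process on $[i']\times[0,h']$. Generation $k$ has mean size $\binom{i+k-1}{k}h^k/k!$.

For every $a>0$, we have $\binom{i+k-1}{k}\le e^{ai}(1-e^{-a})^{-k}$. Summing over $k\ge0$ bounds $1+\mathbb EN(i,h)$ by $\exp(ai+h/a+h)$. Taking $a=\sqrt{h/i}$ proves the first assertion. Markov's inequality then gives the upper bound in the second.

For the lower bound, fix a large integer $k$ and a small $\eta>0$. Put $w=\lceil k\sqrt{i/h}\rceil$ and $v=k\sqrt{h/i}$. For an individual of type $(i',h')$, retain its generation-$k$ descendants with types in $(i'-w,i']\times(h'-v,h']$. Provided $i'\ge w$ and $h'\ge v$, the law of their number does not depend on $(i',h')$. Its mean is

$$
\mu=\binom{w+k-1}{k}\frac{v^k}{k!}\ge\frac{k^{2k}}{(k!)^2}\ge\frac{e^{2k}}{e^2k}>2.
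$$

Its second moment is bounded in terms of $k$ alone. This is because it is dominated by generation $k$ of a Galton–Watson process with $\mathrm{Poisson}(wv)$ offspring, and $wv\to k^2$.

Start from an individual with $i'\ge(1-\eta)i$ and $h'\ge(1-\eta)h$. The retention rule can be iterated $r=\lfloor(1-2\eta)\sqrt{ih}/k\rfloor$ times and defines a Galton–Watson process. The second moment of its generation $r$ is at most $C_k\mu^{2r}$. By the Paley–Zygmund inequality, that generation has size at least $\mu^r/2$ with probability bounded away from zero.

The original individual has a Poisson number of children with such types, with mean asymptotic to $\eta^2ih\to\infty$. Their subtrees are independent. Hence $N(i,h)\ge\mu^r/2$ with probability tending to one. Letting $k\to\infty$ and $\eta\to0$ completes the proof. ∎

**Lemma S2.3 (Duration of the chain).** *If $\log D_n/\sqrt\ell\to\gamma\in[0,\infty)$, then $\mathbb P(\tau^*\ge D_n)\to d^{-1}e^{-(d-1)\gamma^2/4}$.*

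*Proof.* By (S6), $2L\Lambda^*\phi(\Lambda^*)$ converges in distribution to an exponential variable $E$ of rate $d-1$. Put $h=-\log F_3(\Lambda^*)$. Two further limits hold jointly with this one, by (S5). First, $Mh/\ell\to E$. Second, the positions $i/M$ of initial heights above $\Lambda^*$, pooled over both rows, converge to a Poisson process of rate $E$ on $[0,1]$.

Let $\nu=O_p(1)$ be the number of these heights. If $\nu=0$, then $\tau^*=0$. Otherwise, let $i^*$ be the largest of their sites. No site above $i^*$ is ever selected, so $i^*$ must eventually be selected and its row then cleared. Given $\Lambda^*$ and the initial heights, $\tau^*$ therefore stochastically dominates $N(i^*,h)$.

Conversely, suppose an initial height at site $i\le i^*$ is selected. Until the next such selection in that row, the row follows the one-row dynamics on sites $1,\dots,i$. The conditional mean of $\tau^*$ is thus at most $\nu\exp(2\sqrt{i^*h}+h)$. By Lemma S2.2,

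$$
\log\tau^*=(2+o_p(1))\sqrt{i^*h}\qquad\text{on }\{\nu\ge1\}.
$$

On this event, $i^*h/\ell$ converges to $QE$, where $Q$ is the largest point of the limiting Poisson process. Set $Q=0$ if that process is empty. For $z\ge0$,

$$
\mathbb P(QE>z)=\int_z^\infty(d-1)e^{-(d-1)x}\bigl(1-e^{-(x-z)}\bigr)\,dx=\frac1d\,e^{-(d-1)z}.
$$

Take $z=\gamma^2/4$. ∎

**S2.3. CART follows the chain.** Let $\tau_{n,j}=\tau_n\mathbf 1(J_n=j)$.

**Lemma S2.4 (Coupling).** *CART and the refresh chain can be coupled so that, with probability tending to one,*

$$
\tau_{n,j}\wedge K\ge\tau^*\wedge K,
$$

*and the first $\tau^*\wedge K$ splits on the larger-child path remove at most $2m$ observations in total. If $Y$ is Gaussian, equality holds in the display.*

*Proof.* *Construction.* At each end of $V_j$, let $S(x)$ be the sum of the first $x$ responses. By (F1), there is a Brownian motion $W$ for each end with $|S(x)-W(x)|\le L^2$ for all integers $x\le2m$, with probability tending to one. If $Y$ is Gaussian, take $S=W$ at these integers. Only the responses in $H_j$ are used, so the two Brownian motions and $\Lambda^*$ can be taken independent.

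Apply Lemma S2.1 with $\kappa=1$ to each $W$. This gives the initial heights and attaches a three-dimensional Brownian motion to every site. When the chain selects site $i$, apply the lemma with $\kappa=3$ to the positive-time half of the motion attached there. Use the first $i$ heights and motions it produces to refresh sites $1,\dots,i$.

By induction, given $\Lambda^*$ and all heights produced so far, the currently attached motions are independent standard Brownian motions. The heights therefore have the law of the refresh chain.

With probability tending to one, the following hold through the first $K$ steps.

- **(E1)** Every application of Lemma S2.1 succeeds, both motions $W$ satisfy (S4), the conclusions of Lemma S1.1 hold, and $\Lambda^*\ge\lambda+\varepsilon$.
- **(E2)** Sites $1$ and $M$ always have height at most $\lambda$. So does each selected site immediately after it is refreshed.
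- **(E3)** Any two numbers among $\Lambda^*$ and the heights produced differ by at least $\varepsilon$.
- **(E4)** Each selected motion $B$ satisfies $|B(s)|\le\ell$ for $|s|\le1$, $|B(s)|>\ell+1$ for $|s|\ge L^{1/4}$, and
$$
|B(s+k)-B(s)|\le\lambda\sqrt k\qquad(|s|\le L^{1/4},\ 1\le k\le e^b).
$$

For (E1), use (S6) and a union bound. For (E2), each of $O(K)$ heights exceeds $\lambda$ with probability at most $bL^{-1+o(1)}$. For (E3), apply (F4) to at most $L^2$ pairs. In (E4), the first two conditions fail with probability at most $C\ell L^{-1/8}$, by a Gaussian tail bound and the Bessel bound used for (W1). For the third, divide the range of $(s,\log k)$ into $O(L^{1/4}b)$ unit squares. Gaussian concentration bounds the failure probability on each by $L^{-1+o(1)}$.

The rest of the proof is deterministic on these events.

*Positions of the peaks.* Fix one end. We assign each site an origin $o_i$, initially zero, and write $o=o_1$. When site $i$ is selected, with peak location $\theta$, reset $o_1,\dots,o_i$ to $o_i+\theta$. Only lower sites have been selected since site $i$ was last refreshed, and peaks lie in cores. Hence, inductively,

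$$
0=o_M\le\dots\le o_1=o,\qquad o-o_i\le Ke^{(i-1)b-g}.\tag{S11}
$$

In particular, the intervals $o_i+I_i$ cover $[o+1,m]$.

We claim that the current heights always satisfy

$$
|W(o_i+s)-W(o_i)|\le(\xi_i\vee\lambda)\sqrt s\qquad(s\in I_i).\tag{S12}
$$

We also claim that, if $\xi_i>\lambda$ and $\omega$ is the path from which Lemma S2.1 produced $\xi_i$, then

$$
W(o_i+s)-W(o_i)=\pm\omega(s)\qquad(0\le s\le2e^{ib}),\tag{S13}
$$

with a fixed sign.

Both claims hold initially. Suppose site $i$ is selected, and let $B$ be its attached motion. By (S13) and (c), the new origin $o$ satisfies

$$
W(o+s)-W(o)=\pm|B(s)|\qquad(|s|\le2\theta e^{-g}).\tag{S14}
$$

Since $\theta e^{-g}\ge e^{(i-1)b}$, both claims follow for the sites below $i$. Site $i$ has new height at most $\lambda$ by (E2). For that site, (S12) follows from (S14) when $s\le\theta e^{-g}$, and from (d) otherwise. Higher sites are unchanged.

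*Scores of candidate splits.* We now prove the following by induction on $u\le\tau^*\wedge K$. The first $u$ splits of CART are along $V_j$. Moreover, after advancing the chain by at most $u$ steps, the number $a$ of observations deleted at each end satisfies

$$
|a-o|\le e^{g(u+1)}.\tag{S15}
$$

This is true for $u=0$. By (S11), it implies $a\le me^{-b}$, so Lemma S1.1 applies at the current node $t$.

Write $G(x)$ for the score of cutting after the $x$th observation from a given end, counted in the original sample. Cuts with $m\le x\le n/2$ have score at most $\lambda$. Call a cut *short* if $x-a\le e^{g(u+2)}/2$.

Any other cut with $x\le m$ has the form $x=o_i+s$ with $s\in I_i$. By (S11) and (S15), $s\ge e^g$ and $|a-o_i|\le4Ke^{-g}s$. Substituting (S4), the coupling error and Lemma S1.1(3) into (S1) gives

$$
\left|G(x)-\frac{|W(o_i+s)-W(o_i)|}{\sqrt s}\right|\le CL^2\sqrt{Ke^{-g}}\le e^{-2g/5}.\tag{S16}
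$$

*The next split.* Let $u<\tau^*\wedge K$, so the chain has not stopped. If CART makes a short cut, leave the chain unchanged. Then (S15) holds with $u+1$ in place of $u$.

Otherwise, let $i$ be the site that the chain selects next, and let $\theta$ be its peak location. By (E2), $2\le i<M$. Put $x_0=\lfloor o_i+\theta\rfloor$. By (S4), (S13) and (S16),

$$
G(x_0)\ge\xi_i-2e^{-2g/5}.
$$

The other heights, $\Lambda^*$ and $\lambda$ are all at most $\xi_i-\varepsilon$. Lemma S1.1, (S12) and (S16) therefore force CART to cut along $V_j$, at this end, at some $x=o_i+s$ with $s\in I_i$. Since $3e^{-2g/5}<e^{-g/3}$, property (a) gives $|s-\theta|\le\theta e^{-g/2}$.

We sharpen this estimate. By (b) and the bounds leading to (S16), the centered sums in (S1) at $x$ and $x_0$ both have the sign $\sigma$ of $W(o_i+\theta)-W(o_i)$. Between these points, the denominator of (S1) has derivative at most $2/\sqrt\theta$ in absolute value. Also, $G(x_0)\le\ell+1$ and $|\bar y_t|\le2L^2/\sqrt\theta$. Thus $G(x)\ge G(x_0)$ implies

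$$
\sigma\{S(x_0)-S(x)\}\le L^3|x-x_0|/\sqrt\theta.\tag{S17}
$$

If $|s-\theta|\ge1$, combining (S17) with (b), (S4) and the coupling error gives

$$
\varepsilon^2\sqrt{|s-\theta|}\le4L^2+L^3e^{-g/4}\sqrt{|s-\theta|}.
$$

Hence $|s-\theta|\le64L^4\varepsilon^{-4}\le e^g$. Advancing the chain by one step restores (S15). This completes the induction and proves the assertions for general $Y$.

*Gaussian responses.* We add to the induction that no short cut has been made and that $|a-o|\le L^{1/4}$ at each end.

Consider a short candidate $x$. At an end that has not yet been cut, (E2) and (S12) give $|S(x)-S(a)|\le\lambda\sqrt{x-a}$. At an end that has been cut, (S14) and (E4) give the same bound. Short candidates thus have score at most $\lambda+e^{-b/3}$. This is below the best score along the other predictors, so none is chosen.

The next split is therefore the cut $x$ found above, within $e^g$ of the new origin $o$. Since $\theta\ge e^b$, the right-hand side of (S17) is at most one. Using $S=W$ and (c), we obtain

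$$
|B(x-o)|\le|B(x_0-o)|+1\le\ell+1.
$$

By (E4), $|x-o|\le L^{1/4}$, as required.

Each CART split thus corresponds to exactly one step of the chain. If the chain stops before step $K$, every height is at most $\Lambda^*-\varepsilon$. All scores along $V_j$ are then at most $\Lambda^*-\varepsilon+e^{-2g/5}$. By Lemma S1.1(1), the next split uses another predictor. ∎

**S2.4. Proof of Theorems 2.1 and 2.2.** For large $n$, we have $D_n\le K$, $2m<cn$ and $n-2m\ge cn$. Work on the event of Lemma S2.4.

If $\tau^*\ge D_n$, the first $D_n$ splits on the larger-child path are along $V_j$. Their smaller children are terminal by the node-size rule, so $\mathcal A_{n,j}$ occurs. Lemma S2.3 gives the lower bound in Theorem 2.2.

If $Y$ is Gaussian and $\tau^*<D_n$, the node at depth $\tau^*$ on this path has at least $cn$ observations and splits along another predictor. Thus $\mathcal A_{n,j}$, $\{\tau_{n,j}\ge D_n\}$ and $\{\tau^*\ge D_n\}$ coincide outside an event of vanishing probability. This proves the remaining assertions of Theorem 2.2.

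For Theorem 2.1, take $\gamma=0$. The $d$ events $\mathcal A_{n,j}$ are disjoint, and each has probability at least $1/d-o(1)$. Each probability therefore converges to $1/d$. On $\mathcal A_{n,j}$, the vector $\Psi_n$ is the $j$th basis vector. ∎

## S3. Proof for jittered ensembles

**S3.1. Proof of Theorem 3.1.** By Theorem 2.1, with probability tending to one, every tree assigns all importance to its root predictor. It suffices to find the joint law of the root predictors.

If a predictor has largest root score $G$, call $2LG\phi(G)$ its *label*. By Lemma S1.1 and (S6), the labels converge jointly to independent $\mathrm{Exp}(1)$ variables. With probability tending to one, each tree chooses its unique predictor of smallest label. This proves (1).

Under per-tree jittering, apply the same argument to the $p$ continuous predictors and all $q|\mathcal T|$ jittered copies. The required pairwise bound follows from (S2), including for two copies of the same $Z_k$.

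In the limit, the smallest continuous label $E$ is exponential with rate $p$. Its index $J$ is uniform on $[p]$ and independent of $E$. Given $(E,J)$, the trees choose their roots independently. Each chooses $X_J$ with probability $\beta=e^{-qE}$ and each categorical predictor with probability $(1-\beta)/q$. Since $\mathbb P(\beta\le x)=x^{p/q}$ on $[0,1]$, this proves (2).

Finally, let $Y$ be Gaussian. The proof of Lemma S2.4 shows that, with probability tending to one, every split score is uniformly within $o(1)$ of a chain height exceeding $\lambda$. At most $(K+2)M$ heights are produced in each coupling, and by (S3) their maximum is at most $(1+o_p(1))\lambda$. Every tree therefore has total MDI $(1+o_p(1))D_n\lambda^2/n$. The trees receive asymptotically equal weights when raw MDI is averaged, so the two normalizations have the same limit. ∎
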